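# How much can generalized Gaussian mixture patch priors gain over Gaussian mixtures?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Replacing a Gaussian mixture model (GMM) by a generalized Gaussian mixture model (GGMM) has been reported to improve patch-based denoising by less than 0.1 dB on average. We determine the order of the largest possible improvement for a single patch of $P$ pixels in white Gaussian noise. The patch follows a zero-mean GGMM with shape parameters in a fixed interval $[\nu_0,2]$, where $0<\nu_0<2$.

We prove that no denoiser beats the posterior mean of the GMM with the same weights and covariances by more than a factor $O(\sqrt{P/\log P})$ in mean squared error, whatever the number of components. This order is attained by a mixture of two components, one flat and one very rare. On that mixture, GGMM classification and shrinkage, evaluated exactly, gain this factor over every zero-mean GMM with up to $e^{cP}$ components. When all weights are at least $e^{-L}$ and the patch size is unrestricted, the largest gain over the matched GMM has order $\sqrt{L/\log L}$.

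**Key words.** Generalized Gaussian distribution, mixture models, patch priors, mismatched estimation, lower bounds.

**AMS subject classifications.** 62C10, 62H35, 94A08

## 1. Introduction

Many restoration algorithms rest on a statistical model of small image patches. Zero-mean GMMs are a standard choice [21, 22]. Under such a prior, a noisy patch is denoised either with the Wiener filter of its most probable component or with the posterior average of all the filters [18].

Deledalle, Parameswaran and Nguyen [3] replaced each Gaussian by a product of generalized Gaussian distributions (GGDs), with one shape parameter per eigendirection. Their model has a higher likelihood on every validation image, yet its average gain in peak signal-to-noise ratio (PSNR) is only 0.06 to 0.09 dB. They conclude that better algorithms should get more out of the prior. This raises a question that does not depend on the algorithm: if patches really follow a GGMM, how much can be gained by knowing that the components are not Gaussian?

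Earlier work does not answer it.

- Limits on the denoising of natural images were studied in [1, 10], without comparing these two models.
- For a single GGD, Fauß et al. [5, 6] bound the minimum mean squared error (MMSE) through the divergence from a Gaussian. With one component, the gain is bounded independently of $P$.
- For Gaussian mixtures, Flåm et al. [7] place the MMSE between the risk of an oracle that knows the component and the risk of the best linear filter. The ratio of these two risks is unbounded even for $P=1$.
- Verdú's identity [19] controls the cost of a wrong prior after integration over the noise level.
- At a fixed noise level, empirical Bayes inequalities [8, 17] bound this cost additively through a Hellinger distance. A PSNR gain, however, is a ratio of risks that can both be arbitrarily small.

**Contributions.** We consider zero-mean mixtures with shapes in $[\nu_0,2]$. Theorem 3.1 is a lower bound on the risk of every patch denoiser. It limits the gain over the posterior mean of the matched GMM to $O(\sqrt{m/\log m})$, where $m$ is the smaller of $P$ and $\log(1/\min_k w_k)$.

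Theorems 4.1 and 4.2 show that this order is exact in each of the two parameters when the other is left free. The largest gain on $P$ pixels is therefore

$$5\log_{10}(P/\log P)+O(1)\quad\text{dB}.$$

In particular, the gain is unbounded even for Laplacian mixtures. In Theorem 4.1 it is achieved by the exact patch rule of [3], and it survives retraining the GMM with up to $e^{cP}$ zero-mean components. To our knowledge, neither the bound nor the examples were known.

**Scope.** The results concern one patch drawn from the model. They do not cover the aggregation of overlapping patches in a whole image. The constants are not optimized and give no numerical prediction for $8\times8$ patches.

**Organization.** Section 2 fixes the model. Section 3 states the limit on the gain, and Section 4 gives the two constructions. The proofs are in the appendices.

## 2. Background

### 2.1. Patch denoising with GGMM priors

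Let $q_\nu(x)\propto\exp(-a_\nu|x|^\nu)$ be the GGD density with unit variance. Component $k$ is drawn with probability $w_k>0$, for $1\le k\le K$, and then

$$X=U_k(\lambda_{k,1}\xi_1,\dots,\lambda_{k,P}\xi_P)^t,\qquad Y=X+Z.$$

Here $U_k$ is orthogonal, and $\xi_j\sim q_{\nu_{k,j}}$ and $Z\sim\mathcal N(0,\mathrm{Id})$ are independent. Unit noise variance is no restriction, by scaling. We assume $\nu_{k,j}\in[\nu_0,2]$; the choice in [3] is $\nu_0=0.3$. The scales $\lambda_{k,j}\ge0$ may vanish, but not all of them.

We write $\mathbb E_k$ for expectation given component $k$. Given this component, $\Sigma_k$ is the covariance of $X$ and $p_k$ is the density of $Y$. The risk of a denoiser and the MMSE are

$$R(\delta)=\mathbb E|\delta(Y)-X|^2,\qquad M=\min_\delta R(\delta).$$

The patch rule of [3], denoted $\delta_{\rm GGMM}$, first selects a $k$ maximizing $w_kp_k(y)$. It then replaces each coordinate $x$ of $U_k^ty$ by

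$$s(x)\in\operatorname*{argmin}_{t}\ \tfrac12(x-t)^2+a_\nu|t/\lambda|^\nu, \tag{2.1}$$

using the shape and scale of that coordinate, and rotates back. We set $s=0$ if $\lambda=0$. Both steps are evaluated exactly, without the fast approximations of [3].

### 2.2. Patch denoising with GMM priors

Let $g_k$ be the density of $\mathcal N(0,\Sigma_k+\mathrm{Id})$, and put

$$A_k=(\Sigma_k+\mathrm{Id})^{-1},\quad B_k=\mathrm{Id}-A_k,\quad g=\sum_kw_kg_k,\quad \pi_k=\frac{w_kg_k}{g}.$$

The posterior mean of the *matched GMM*, and the *gain* available over it, are

$$\delta_{\rm GMM}(y)=\sum_k\pi_k(y)B_ky,\qquad \Gamma=\frac{R(\delta_{\rm GMM})}{M}.$$

The *hard rule* of [22] instead returns $B_ky$ for a $k$ maximizing $\pi_k(y)$. Finally, set

$$D_k=\operatorname{tr}B_k=\mathbb E_k|B_kY-X|^2,\qquad \bar D=\sum_kw_kD_k .$$

### 2.3. Notation and standard facts

We write $\phi$ for the standard Gaussian density in any dimension, and $\kappa_\nu=\mathrm{KL}(q_\nu\|\phi)$. Positive constants $c,C$ depend only on $\nu_0$, or on $\nu$ in the constructions. We use four facts.

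**(F1)** For $\nu\le2$, the density $q_\nu$ is a mixture of centered Gaussians [20]. Hence each $p_k$ is a mixture of nondegenerate centered Gaussians.

**(F2)** If $f$ is the convolution of a finite prior measure with $\phi$, the posterior mean is $y+\nabla\log f(y)$ (Tweedie's formula).

**(F3)** Let $\Phi(\rho)=\rho\log\rho-\rho+1$. Then $\rho b\le\Phi(\rho)+e^b-1$ for $\rho\ge0$ and real $b$. For probability densities, $\int pF\le \mathrm{KL}(p\|g)+\log\int ge^F$.

**(F4)** We have $\mathbb P(\chi_n^2\le n-2\sqrt{nx})\le e^{-x}$ [9]. Let $\psi(u)=(u-1-\log u)/2$. For $n\ge2$ and $u\ge1$,

$$\frac{c}{u\sqrt n}e^{-n\psi(u)}\le\mathbb P(\chi_n^2\ge nu)\le e^{-n\psi(u)}.$$

The upper estimate is Chernoff's bound. The lower one follows from Stirling's formula, because the tail is at least twice the density.

## 3. Denoising gain: a limit for all estimators

**Theorem 3.1.** *Fix $0<\nu_0<2$. Consider a zero-mean GGMM with shapes in $[\nu_0,2]$. Let $m\ge3$, and assume that $P\le m$ or that $\min_kw_k\ge e^{-m}$. Then every denoiser $\delta$ satisfies*

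$$R(\delta)\ \ge\ c\,\sqrt{\frac{\log m}{m}}\ R(\delta_{\rm GMM}),$$

*where $c>0$ depends only on $\nu_0$.*

The proof is given in Appendix A. It writes the excess risk as the derivative of a relative entropy, as in [19], and takes this derivative along dilations of the prior. A zero-mean component responds to a dilation at rate at most $O(\sqrt{D_k})$, which produces the square root. The logarithm needs a further argument, which compares the patches that the GMM mistakes for flat ones with those on which every denoiser errs.

**Remark 3.2.** For $K$ equal weights, the theorem gives $\Gamma=O(\sqrt{\log K/\log\log K})$ for every patch size.

**Remark 3.3.** No bound in terms of $P$ alone holds for the hard rule, even on Gaussian data. Take $P=1$, give weight $1/2$ to $X=0$, and split the remaining weight evenly among many copies of $\mathcal N(0,\lambda^2)$. As the number of copies grows, the risk of the hard rule tends to $\lambda^2/2$, while $M\le1$.

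## 4. Denoising gain: extremal constructions

### 4.1. Dependence on the patch size

Fix $0<\nu<2$ and a small $\varepsilon>0$. Set

$$v=\varepsilon\sqrt{P/\log P},\qquad \tau=P\big(\psi(v)+\kappa_\nu/2\big),\qquad w=\frac1{1+e^\tau}.$$

Consider the two-component prior

$$X=\begin{cases}0&\text{with probability }1-w,\\ \sqrt{v-1}\,(\xi_1,\dots,\xi_P)^t,\quad \xi_j\sim q_\nu\text{ independent},&\text{with probability }w.\end{cases}\tag{4.1}$$

**Theorem 4.1.** *For each $0<\nu<2$ there are $\varepsilon,c,C>0$ such that, for all large $P$, the prior (4.1) has the following properties.*

1. *The rule of [3] satisfies $R(\delta_{\rm GGMM})\le CwP$.*
2. *Let $\delta$ be the posterior mean or the hard rule of any zero-mean GMM with at most $e^{cP}$ components, with arbitrary weights and covariances. Then $R(\delta)\ge wPv/8$.*

*The ratio of the two risks is thus at least a constant times $\sqrt{P/\log P}$.*

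The proof is given in Appendix B. The energy of a textured patch supplies about $P\psi(v)$ nats of evidence against the flat component. Its non-Gaussian shape supplies about $P\kappa_\nu$ more. The prior log-odds $\tau$ lie halfway between the totals with and without this extra evidence. The GGMM therefore detects the texture, while a GMM must either erase it or raise too many false alarms.

### 4.2. Dependence on the weights

**Theorem 4.2.** *For each $0<\nu<2$ and all large $L$, there is a zero-mean GGMM, in a dimension depending on $L$, with shapes in $\{\nu,2\}$ and all weights at least $e^{-L}$, for which $\Gamma\ge c\sqrt{L/\log L}$.*

The proof is given in Appendix C. Here the matched GMM assigns typical patches to a family of rare components, and then mistakes noise for signal. Unlike Theorem 4.1, this statement concerns the matched GMM only.

**Corollary 4.3.** *Fix $0<\nu_0<2$. Over zero-mean GGMMs with shapes in $[\nu_0,2]$, for large $P$ and $L$,*

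$$\sup_{\text{dimension }P}\Gamma\ \asymp\ \sqrt{\frac P{\log P}},\qquad\qquad \sup_{\min_kw_k\ge e^{-L}}\Gamma\ \asymp\ \sqrt{\frac L{\log L}}.$$

*The first estimate also holds if the matched GMM is replaced by the best zero-mean GMM with the same number of components.*

This follows directly from the three theorems.

**Remark 4.4.** The two displayed suprema are unchanged if the covariances must be positive definite, as in [3]. By Fatou's lemma, $R(\delta_{\rm GMM})$ is lower semicontinuous in the scales. The MMSE is upper semicontinuous, being an infimum over bounded continuous denoisers. So $\Gamma$ is lower semicontinuous.

## 5. Conclusions and Discussion

With shapes in a fixed range, better shrinkage within a known component is worth only a bounded factor (Lemma A.1). Any larger gain comes from classification. Its largest possible order is $\sqrt{P/\log P}$, and the exact rule of [3] already reaches it. This supports the attention that [3] gives to the classification step.

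Large gains also require small weights. If the shapes and weights are bounded below, then neither larger patches nor better algorithms can make the gain over the matched GMM posterior mean grow without bound.

We have not determined the largest gain when $P$ and $L$ are constrained simultaneously. The corresponding question for overlapping patches also remains open.

## Appendix A. Proof of Theorem 3.1

Define the operator $\mathcal Df=-\nabla\cdot(yf+\nabla f)$.

**Lemma A.1.** *We have $M\ge c\bar D$. For every $k$,*

$$\mathrm{KL}(p_k\|g_k)\le CD_k,\qquad \int p_k\log^2\frac{p_k}{g_k}\le C(D_k+D_k^2),\qquad \int\frac{(\mathcal Dp_k)^2}{p_k}\le3D_k .$$

*Proof.* Revealing $k$ can only lower the MMSE, and $p_k,g_k$ are products in the basis $U_k$. Consider one coordinate $X=\lambda\xi$ with $\lambda>0$. Denote its true and Gaussian noisy densities by $p$ and $g$, and let $d=\lambda^2/(1+\lambda^2)$.

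The mutual information between $X$ and $Y$ is at most $\frac12\log(1+\lambda^2)$. The conditional entropy of $X$ is therefore at least $\frac12\log(2\pi e\,d)-\kappa_\nu$, so its MMSE is at least $e^{-2\kappa_\nu}d$. The entropy power inequality [2] gives

$$e^{-2\mathrm{KL}(p\|g)}\ge de^{-2\kappa_\nu}+1-d\ge e^{-2\kappa_\nu d}.$$

Summing over coordinates proves the first two claims.

For the third claim, independence reduces the task to $\int p\log^2(p/g)\le Cd$. The function $\rho\log_+^2\rho$ is convex.

- If $\lambda\ge1$, data processing gives $\int p\log_+^2(p/g)\le\int q_\nu\log_+^2(q_\nu/\phi)\le C$. The negative part contributes at most $1$.
- If $\lambda\le1$, Jensen's inequality gives $\log(p/\phi)\ge-\lambda^2/2$ and $\int p\log_+^2(p/\phi)\le\mathbb E(XZ+X^2/2)^2\le C\lambda^2$. Also, $\log(g/\phi)=\frac12dy^2-\frac12\log(1+\lambda^2)$ has $L^2(p)$ norm at most $C\lambda^2$.

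For the last claim, direct differentiation gives $\mathcal Dp=\lambda\partial_\lambda p$, and so

$$\mathcal Dp/p=\mathbb E[XZ\mid Y]=\mathbb E[\nu a_\nu|\xi|^\nu-1\mid Y].$$

The variable $a_\nu|\xi|^\nu$ has the Gamma law of shape $1/\nu$. Hence $\mathcal Dp/p$ is centered, with variance at most $\min(\lambda^2,\nu)\le3d$. These independent terms add up to $\mathcal Dp_k/p_k$. ∎

For an index set $\mathcal I$, write $p_{\mathcal I}=\sum_{\mathcal I}w_kp_k$, $g_{\mathcal I}=\sum_{\mathcal I}w_kg_k$ and $W_{\mathcal I}=\sum_{\mathcal I}w_k$. By joint convexity,

$$\int p_{\mathcal I}\log\frac{p_{\mathcal I}}{g_{\mathcal I}}\le C\bar D,\qquad \int p_{\mathcal I}\log_+^2\frac{p_{\mathcal I}}{g_{\mathcal I}}\le C\sum_{\mathcal I}w_k(D_k+D_k^2).\tag{A.1}$$

The next lemma serves an argument of the kind used for exponentially weighted estimators [11].

**Lemma A.2.** *Let $F_{kl}(y)=|(B_l-B_k)y|^2/32$. If all weights are at least $e^{-m}$, then*

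$$\int g_k\pi_le^{F_{kl}}\le w_l\exp\big(m-\|B_l-B_k\|_F^2/32\big).$$

*Proof.* Since $\pi_l\le\min(1,w_lg_l/(w_kg_k))$, we have

$$g_k\pi_l\le\sqrt{w_l/w_k}\,\sqrt{g_kg_l}\le e^mw_l\sqrt{g_kg_l}.$$

Put $A=(A_k+A_l)/2$ and $E=\frac12A^{-1/2}(A_l-A_k)A^{-1/2}$, so that $\|E\|<1$. Then $\sqrt{g_kg_l}$ equals $\det(\mathrm{Id}-E^2)^{1/4}$ times the density of $\mathcal N(0,A^{-1})$. As $A\preceq\mathrm{Id}$, we have $F_{kl}(A^{-1/2}z)\le|Ez|^2/8$. Using $(1-x/4)^4\ge1-x$,

$$\int\sqrt{g_kg_l}\,e^{F_{kl}}\le\frac{\det(\mathrm{Id}-E^2)^{1/4}}{\det(\mathrm{Id}-E^2/4)^{1/2}}\le\det(\mathrm{Id}-E^2)^{1/8}\le e^{-\|E\|_F^2/8}.$$

Finally, $\|B_l-B_k\|_F\le2\|E\|_F$. ∎

*Proof of Theorem 3.1.* At the cost of the constant, we may take $m$ to be a large integer. Appending zero coordinates to $X$ changes neither $M$ nor $R(\delta_{\rm GMM})$. So we may assume that $P=m$ or that all weights are at least $e^{-m}$.

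Put $\omega=\sqrt{m/\log m}$ and

$$\mathcal S=\{k:D_k\le\omega^2\},\qquad \mathcal T=\{k:D_k>\omega^2\},\qquad \mathcal H=\{l:\|B_l\|_F^2>64m\}.$$

Since $\|B_l\|_F^2\le D_l\le P$, we have $\mathcal H\subset\mathcal T$, and $\mathcal H$ is empty when $P=m$. By Markov's inequality,

$$W_{\mathcal T}\le\bar D,\qquad mW_{\mathcal T}\le\bar D\log m.\tag{A.2}$$

Let $R_{\mathcal I}(\delta)=\sum_{\mathcal I}w_k\mathbb E_k|\delta(Y)-X|^2$. We show that $R_{\mathcal S}(\delta_{\rm GMM})$ and $R_{\mathcal T}(\delta_{\rm GMM})$ are both at most $C\omega M$. Steps that concern an empty index set are skipped.

**Step 1: removing $\mathcal H$.** Let $g'=\sum_{l\notin\mathcal H}w_lg_l$ and $\delta'=y+\nabla\log g'$. The estimate $\delta_{\rm GMM}$ is a convex combination of $\delta'$ and the $B_ly$ with $l\in\mathcal H$. Thus

$$|\delta_{\rm GMM}-X|^2\le|\delta'-X|^2+2|B_kY-X|^2+64\sum_{l\in\mathcal H}\pi_lF_{kl}.$$

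For $k\in\mathcal S$ and $l\in\mathcal H$, we have $\|B_l-B_k\|_F^2\ge49m$. Apply (F3) with $\rho=p_k/g_k$, then Jensen's inequality and Lemma A.2:

$$\mathbb E_k\sum_{\mathcal H}\pi_lF_{kl}\le\mathrm{KL}(p_k\|g_k)+\sum_{\mathcal H}\int g_k\pi_le^{F_{kl}}\le CD_k+W_{\mathcal H}.$$

Therefore $R_{\mathcal S}(\delta_{\rm GMM})\le R_{\mathcal S}(\delta')+C\bar D$.

**Step 2: patches from $\mathcal S$.** Let $h=\log(p_{\mathcal S}/g')$. The minimizer of $R_{\mathcal S}$ is $\delta_{\mathcal S}=y+\nabla\log p_{\mathcal S}$, and $R_{\mathcal S}(\delta_{\mathcal S})\le M$. Hence $R_{\mathcal S}(\delta')\le M+J$, where

$$J=\int p_{\mathcal S}|\nabla h|^2=\int p_{\mathcal S}(\delta_{\mathcal S}-\delta')\cdot\nabla h=\int h\,\mathcal Dp_{\mathcal S}-\int e^h\,\mathcal Dg'.\tag{A.3}$$

There are no boundary terms in the last equality. Indeed, $e^{-\operatorname{tr}\Sigma_k/2}\phi\le p_k\le\phi(0)$, so $h$ grows at most quadratically. The same growth holds for $\delta'$ and $\mathcal Dg'/g'$, and $\delta_{\mathcal S}$ has all moments under $p_{\mathcal S}$.

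Since $g'\ge g_{\mathcal S}$, (A.1) and (A.2) give

$$\Delta:=\int g'\Phi(e^h)\le C\bar D+W_{\mathcal T}\le C\bar D,\qquad \int p_{\mathcal S}h_+^2\le C\omega^2\bar D.$$

For $\rho\le1$ we have $\rho\log^2\rho\le4(1-\sqrt\rho)^2\le4\Phi(\rho)$, so $\int p_{\mathcal S}h_-^2\le4\Delta$. By Cauchy–Schwarz and Lemma A.1,

$$\int h\,\mathcal Dp_{\mathcal S}\le(3\bar D)^{1/2}\Big(\int p_{\mathcal S}h^2\Big)^{1/2}\le C\omega\bar D.$$

For the second term of (A.3), note that $\mathcal Dg_l=g_ls_l$ with $s_l=y^tA_lB_ly-D_l$. Under $g_l$, this variable has the law of $\sum_jb_j(Z_j^2-1)$, where the $b_j\ge0$ are the eigenvalues of $B_l$. For $\theta=1/(8\omega)$ and $l\notin\mathcal H$,

$$\int g_le^{-\theta s_l}=\prod_j\frac{e^{\theta b_j}}{\sqrt{1+2\theta b_j}}\le e^{\theta^2\|B_l\|_F^2}\le1+D_l.$$

The last inequality uses the convexity of $x\mapsto e^{\theta^2x}$ on $[0,64m]$, together with $e^{64m\theta^2}=m$. By (F3),

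$$-\theta\int e^h\mathcal Dg'=\sum_{l\notin\mathcal H}w_l\int g_le^h(-\theta s_l)\le\Delta+\bar D.$$

Thus $J\le C\omega\bar D$, and $R_{\mathcal S}(\delta_{\rm GMM})\le C\omega M$.

**Step 3: patches from $\mathcal T$, when the weights are at least $e^{-m}$.** By (F3), Jensen's inequality and Lemma A.2,

$$\mathbb E_k\sum_l\pi_lF_{kl}\le CD_k+\log\sum_l\int g_k\pi_le^{F_{kl}}\le CD_k+m.$$

Since $|\delta_{\rm GMM}-B_ky|^2\le32\sum_l\pi_lF_{kl}$, we get

$$R_{\mathcal T}(\delta_{\rm GMM})\le C(\bar D+mW_{\mathcal T})\le C\bar D\log m.$$

This completes the proof in this case. From now on, $P=m$.

**Step 4: reduction to nearly flat components.** Write $p=p_{\mathcal T}$, $W=W_{\mathcal T}$ and $u=\log_+(p/g_{\mathcal T})$. By (A.1), (A.2) and $D_k\le P$,

$$\int pu\le C\bar D+W\le C\bar D,\qquad \int p(1+u)^2\le CP^2W.\tag{A.4}$$

We have $y-\delta_{\rm GMM}=\sum_l\pi_lA_ly$ and $A_l^2\preceq A_l$. Hence

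$$R_{\mathcal T}(\delta_{\rm GMM})\le2PW+2\sum_l\int p\,\pi_l\,y^tA_ly.$$

Let $\mathcal O=\{l:D_l\le1/(2P)\}$. The components outside $\mathcal O$ have total weight at most $2P\bar D$. For these we use $\rho b\le\rho\log_+\rho+e^b$ with $\rho=p/g$ and $b=y^tA_ly/4-P$, and integrate against $w_lg_l$:

$$\sum_{l\notin\mathcal O}\int p\,\pi_l\Big(\frac{y^tA_ly}4-P\Big)\le\int pu+2P\bar D\,2^{P/2}e^{-P}\le C\bar D.$$

For $l\in\mathcal O$ we use $A_l\preceq\mathrm{Id}$ and $p\,g_{\mathcal O}/g\le\min(p,e^ug_{\mathcal O})$. Therefore

$$R_{\mathcal T}(\delta_{\rm GMM})\le C(\bar D+PW)+2Q,\qquad Q=\int\min(p,e^ug_{\mathcal O})\,|y|^2.\tag{A.5}$$

**Step 5: errors that every denoiser makes.** Put $f=W_{\mathcal O}\phi$. We claim that

$$Q_0:=\int\min(p,f)\,|y|^2\le C(M+PW).\tag{A.6}$$

For $l\in\mathcal O$ we have $\operatorname{tr}\Sigma_l\le2D_l\le1/2$, so $|X|\le1$ with probability at least $1/2$. By the symmetry of $X$,

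$$\mathbb E_l\big[\phi(y-X)1_{|X|\le1}\big]=\phi(y)\,\mathbb E_l\big[\cosh(X\cdot y)e^{-|X|^2/2}1_{|X|\le1}\big]\ge\phi(y)/4.$$

The optimal denoiser $\delta^*$ therefore satisfies $\int f(|\delta^*|-1)_+^2\le4M$. It also satisfies $\int p|\delta^*-y|^2\le2M+2PW$. The inequality $|y|\le|y-\delta^*|+(|\delta^*|-1)_++1$ now gives (A.6).

**Step 6: comparing $Q$ with $Q_0$.** For $1/P\le\eta\le1/2$, define the dilation of a function $F$ by

$$F^\eta(y)=(1-\eta)^{P/2}F\big(\sqrt{1-\eta}\,y\big).$$

We have $g_{\mathcal O}\le fe^{|y|^2/(4P)}$ and $f^\eta\ge fe^{\eta|y|^2/2-\eta P}$. So $e^ug_{\mathcal O}\le f^\eta$ wherever $|y|^2\ge4P+4u/\eta$. At such points, for every $\Lambda\ge1$,

$$\min(p,e^ug_{\mathcal O})\le\Lambda\min(p^\eta,f^\eta)+(p-\Lambda p^\eta)_+.\tag{A.7}$$

A change of variables gives $\int\min(p^\eta,f^\eta)|y|^2\le2Q_0$. We split $Q$ into three regions.

*Region $|y|^2\le4P+32\omega u$.* By (A.4), the contribution is at most $4PW+C\omega\bar D$.

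*Region $|y|^2\ge4P(1+u)$.* Take $\eta=1/P$ and $\Lambda=e$. By (F1), $p$ decreases along rays, so $p\le ep^\eta$. By (A.7), the contribution is at most $2eQ_0$.

*Remaining region.* Take $\eta=1/(8\omega)$ and $\Lambda=P^{1/4}$. Let $\gamma$ be any nondegenerate centered Gaussian density. Under $\gamma$,

$$\log\frac\gamma{\gamma^\eta}=-\frac P2\log(1-\eta)-\frac\eta2\chi_P^2\le\frac\eta2(P-\chi_P^2)+\frac{P\eta^2}2.$$

By (F4), outside an event of probability $P^{-2}$, this is at most $(\sqrt2/8+1/128)\log P<\log\Lambda$. Hence $\int(\gamma-\Lambda\gamma^\eta)_+\le P^{-2}$. By (F1) and convexity, $\int(p-\Lambda p^\eta)_+\le WP^{-2}$. In this region $|y|^2\le4P(1+u)$, so Cauchy–Schwarz and (A.4) bound the contribution by

$$2P^{1/4}Q_0+4P\,(WP^{-2})^{1/2}(CP^2W)^{1/2}\le2P^{1/4}Q_0+CPW.$$

Combining the three regions with (A.2), (A.5) and (A.6) gives

$$R_{\mathcal T}(\delta_{\rm GMM})\le C\omega\bar D+CP^{1/4}(M+\bar D\log P)\le C\omega M.\qquad∎$$

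## Appendix B. Proof of Theorem 4.1

We first show that a quadratic cone of exponentially small Gaussian measure also has exponentially small measure under other product laws, once an atypical event is removed. We use two published results on vectors $\xi\in\mathbb R^P$ with independent coordinates.

- If the coordinates have densities bounded by $C_0$, every orthogonal projection of rank $n$ has density at most $C_1^n$, where $C_1$ is an absolute multiple of $C_0$ [16].
- If the coordinates are centered and bounded by $b$, and $\|A\|\le a$, then $\xi^tA\xi$ deviates from its mean by more than $tP$ with probability at most $2e^{-c(a,b,t)P}$. This is a case of the Hanson–Wright inequality [15].

**Lemma B.1.** *Fix $\eta,C_0>0$. Let $\xi\in\mathbb R^P$ have i.i.d. symmetric coordinates of variance one, with density and fourth moment at most $C_0$. For large $P$, there is an event $T$ of probability at least $1-C/P$ such that, for every symmetric matrix $H$,*

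$$\mathbb P(Z^tHZ>0)\le e^{-\eta P}\quad\Longrightarrow\quad\mathbb P\big(T\cap\{\xi^tH\xi>0\}\big)\le e^{-cP}.$$

*The constants and the threshold on $P$ depend only on $\eta$ and $C_0$.*

*Proof.* Put $\beta=\eta/120$ and $a_*=8\pi C_1^2/\beta$. Choose $0<\epsilon<1/3$ such that

$$\sqrt{(1-\epsilon^2)(1+\beta)}-\epsilon\sqrt{a_*}>1+\epsilon.$$

Let $\xi_j'=\xi_j1_{|\xi_j|\le b}$ with $b^2=2C_0/\epsilon^2$, so that $\mathbb E(\xi_j-\xi_j')^2\le\epsilon^2/2$. Define

$$T=\big\{|\xi|\le(1+\epsilon)\sqrt P,\ \ |\xi-\xi'|\le\epsilon\sqrt P\big\}.$$

Chebyshev's inequality gives $\mathbb P(T)\ge1-C/P$.

A nonzero centered Gaussian quadratic form $V$ satisfies $\mathbb EV^4\le15(\mathbb EV^2)^2$. By the Cauchy–Schwarz and Hölder inequalities,

$$\mathbb P(V>0)\ge\frac{(\mathbb E|V|)^2}{4\,\mathbb EV^2}\ge\frac1{60}.\tag{B.1}$$

We may assume that $H$ has a positive eigenvalue. The hypothesis and (B.1) force $\operatorname{tr}H<0$. By the intermediate value theorem, there is $s>0$ such that $A=\mathrm{Id}-sH$ is positive definite and $\operatorname{tr}(HA^{-1})=0$. It follows that $\operatorname{tr}A^{-1}=P$.

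By (B.1), the cone $\{x^tHx>0\}=\{x^tAx<|x|^2\}$ has probability at least $1/60$ under $\mathcal N(0,A^{-1})$. Data processing gives

$$\tfrac12\log\det A=\mathrm{KL}\big(\mathcal N(0,A^{-1})\,\|\,\phi\big)\ge\eta P/60-\log2\ge\beta P.$$

The eigenvalues $a_i$ of $A$ therefore fall under one of two cases.

*Case 1: $\sum_i\log_+(a_i/a_*)\ge\beta P$.* Project onto the eigenvectors with $a_i>a_*$. The density bound gives

$$\mathbb Ee^{-\beta\xi^tA\xi/8}\le\prod_{a_i>a_*}\sqrt{a_*/a_i}\le e^{-\beta P/2}.$$

Hence $\mathbb P(\xi^tA\xi\le2P)\le e^{-\beta P/4}$. This suffices, because $|\xi|^2\le2P$ on $T$.

*Case 2: $\sum_i\log\min(a_i,a_*)\ge\beta P$.* Let $A'$ be $A$ with its eigenvalues capped at $a_*$. Then $\operatorname{tr}A'\ge(1+\beta)P$. By Hanson–Wright, $\xi'^tA'\xi'\ge(1-\epsilon^2)(1+\beta)P$ except with probability $e^{-cP}$. When this inequality and $T$ both hold,

$$\sqrt{\xi^tA\xi}\ge\sqrt{\xi'^tA'\xi'}-\epsilon\sqrt{a_*P}>(1+\epsilon)\sqrt P\ge|\xi|,$$

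so $\xi$ lies outside the cone. ∎

*Proof of Theorem 4.1.* Write $\kappa=\kappa_\nu>0$ and $\lambda^2=v-1$. Index the flat and textured components by $0$ and $1$.

**Part 1.** Let $p$ be the density of one coordinate of $Y$ in component 1, and let $\ell(y)=\sum_j\log(p/\phi)(y_j)$. The rule selects component 1 when $\ell>\tau$ and component 0 when $\ell<\tau$. We have

$$\mathbb E_1\ell=P\big[\psi(v)+\mathrm{KL}(p\,\|\,\mathcal N(0,v))\big].$$

As $P\to\infty$, $Y_j/\sqrt v$ converges in law to $q_\nu$. By lower semicontinuity, the divergence above is eventually at least $7\kappa/8$. So the event $\mathcal E=\{\ell\le\tau+\kappa P/8\}$ requires a downward deviation of at least $\kappa P/4$.

The variables $V_j=\log(p/\phi)(Y_j)+\lambda^2/2$ satisfy $0\le V_j\le(Y_j^2+\lambda^2)/2$. Thus $\mathbb E_1V_j^2\le Cv^2$, with $C$ independent of $\varepsilon$. A sum of independent nonnegative variables falls $t$ below its mean with probability at most $\exp(-t^2/(2\sum_j\mathbb EV_j^2))$ [12]. Hence

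$$\mathbb P_1(\mathcal E)\le\exp\Big(-\frac{\kappa^2P}{32Cv^2}\Big)\le P^{-2}$$

once $\varepsilon$ is small enough. By Cauchy–Schwarz, $\mathbb E_1[(|X|^2+|Y|^2)1_{\mathcal E}]\le Cv$.

Comparison with $t=x$ in (2.1) gives $|s(x)|\le|x|$ and $(s(x)-x)^2\le2a_\nu|x/\lambda|^\nu$. Correctly classified textured patches therefore contribute at most $CwP$ to the risk. Missed ones contribute at most $Cwv$. Since $1-w=we^\tau$, false alarms contribute at most

$$(1-w)\,\mathbb E_0\big[|Y|^21_{\ell\ge\tau}\big]=w\,\mathbb E_1\big[|Y|^2e^{\tau-\ell}1_{\ell\ge\tau}\big]\le w\big(Cv+Pve^{-\kappa P/8}\big).$$

The total is at most $CwP$.

**Part 2.** Consider a zero-mean GMM with $K'$ components and Wiener matrices $B_l'$. Its weighted noisy densities have the form $\phi(y)e^{Q_l(y)}$, with $Q_l(y)=b_l+y^tB_l'y/2$.

Let $\Psi=\log\sum_le^{Q_l}$ for the posterior mean, and $\Psi=\max_lQ_l$ for the hard rule. In both cases $\Psi$ is convex and even, $\delta(y)$ is a subgradient of $\Psi$ at $y$, and

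$$\max_lQ_l\le\Psi\le\max_lQ_l+\log K'.$$

We may assume that $R(\delta)\le wPv$, and so $\mathbb E_0|\delta|^2\le2Pve^{-\tau}$. Put $r^2=P(v+\kappa/4)$ and

$$\Theta=\{\theta:\ |\theta|=1,\ \Psi(r\theta)>\Psi(0)+1\}.$$

By convexity, $|\delta(\rho\theta)|\ge1/r$ whenever $\theta\in\Theta$ and $\rho\ge r$. The norm and direction of $Z$ are independent, so

$$\mathbb P(Z/|Z|\in\Theta)\ \mathbb P(\chi_P^2\ge r^2)\le2r^2Pve^{-\tau}.$$

Now use (F4) and $\psi(v+\kappa/4)\le\psi(v)+\kappa/8$. For large $P$,

$$\mathbb P(Z/|Z|\in\Theta)\le P^Ce^{-3\kappa P/8}\le e^{-\kappa P/4}.$$

Let $H_l=r^2B_l'/2+(b_l-\Psi(0)-1)\mathrm{Id}$. Every unit vector with $\theta^tH_l\theta>0$ belongs to $\Theta$. Lemma B.1 therefore applies to each $H_l$, with $\eta=\kappa/4$ and $\xi=Y/\sqrt v$ in component 1. The required density and moment bounds hold uniformly for $v\ge2$.

Assume $K'\le e^{cP}$, where $c\le\kappa/100$ is at most half the exponent in the lemma. Take a union bound over $l$. With $\mathbb P_1$-probability tending to one, uniformly over the GMM, the direction $\theta=Y/|Y|$ satisfies

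$$\Psi(r\theta)\le\Psi(0)+1+\log K'.$$

Since $\operatorname{Var}_1|Y|^2\le CPv^2=o(P^2)$, we also have $\big||Y|^2-Pv\big|\le\kappa P/8$ and $|Z|\le2\sqrt P$ with probability tending to one.

On these events, $r-|Y|\ge\kappa P/(16r)$. Using $\Psi(Y)\ge\Psi(0)$, we obtain

$$\theta\cdot\delta(Y)\le\frac{\Psi(r\theta)-\Psi(Y)}{r-|Y|}\le\frac{16r(1+cP)}{\kappa P}\le\frac r4.$$

On the other hand, $\theta\cdot X\ge|Y|-|Z|\ge3r/4$, because $v\to\infty$. So $|\delta(Y)-X|\ge r/2$ with $\mathbb P_1$-probability at least $1/2$. Thus $R(\delta)\ge wr^2/8\ge wPv/8$. ∎

## Appendix C. Proof of Theorem 4.2

Let $n=\lfloor L\rfloor$ and $N=\lceil1/\mathbb P(\chi_n^2\ge2n)\rceil$. By (F4), $N\le C\sqrt n\,e^{n\psi(2)}$. For $z=(z_1,\dots,z_N)\in(\mathbb R^n)^N$, define

$$\Lambda_t(z)=\frac1N\sum_{i=1}^N(1+t)^{-n/2}\exp\Big(\frac{t|z_i|^2}{2(1+t)}\Big).$$

This is the likelihood ratio, against pure noise, of a Gaussian signal of variance $t$ placed in a random block. It has a sharp transition near $t=1$, of the type known from the random energy model [4] and from all-or-nothing estimation [13, 14].

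**Lemma C.1.** *For large $n$, there is $t\in[1,2]$ such that*

$$\int\phi\,\frac{|\nabla\Lambda_t|^2}{(1/n+\Lambda_t)^2}\ge c\sqrt{n\log n}.$$

*Proof.* Let $G(t)=\mathbb E\log(1+n\Lambda_t(Z))$. We have $2t\,\partial_t(\phi\Lambda_t)=-\nabla\cdot(\phi\nabla\Lambda_t)$. After integration by parts, the integral in the statement equals $-2tG'(t)$.

With probability at least $1-1/e$, some block has $|Z_i|^2\ge2n$. In that case $\Lambda_1\ge e^{n\psi(2)}/N\ge c/\sqrt n$. Hence $G(1)\ge\frac14\log n$ for large $n$.

Let $t_1=1+5\sqrt{\log n/n}$, and let $\mathcal B$ be the event that some block has $|Z_i|^2>2n+\sqrt n$. The function $\psi$ is convex with $\psi'(2)=1/4$, so (F4) gives $\mathbb P(\mathcal B)\le C\sqrt n\,e^{-\sqrt n/4}$. A change of measure and (F4) give

$$\mathbb E[\Lambda_{t_1}1_{\mathcal B^c}]\le\mathbb P\big((1+t_1)\chi_n^2\le2n+\sqrt n\big)\le\mathbb P\big(\chi_n^2\le n-2\sqrt{n\log n}\big)\le\frac1n.$$

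Use Jensen's inequality on $\mathcal B^c$. On $\mathcal B$, use $\log(1+x)\le\sqrt x$ and $\mathbb E\Lambda_{t_1}=1$. This gives

$$G(t_1)\le\log2+\sqrt{n\,\mathbb P(\mathcal B)}\le1.$$

The mean value theorem on $[1,t_1]$ proves the lemma. ∎

*Proof of Theorem 4.2.* Let $p=q_\nu*\phi$ on $\mathbb R$, and let $\phi_s$ be the density of $\mathcal N(0,s)$. Put $\rho_\alpha=1-\alpha+\alpha\phi_3/\phi_2$.

As $\alpha\downarrow0$, the function $\alpha^{-1}\log\rho_\alpha$ increases to $\phi_3/\phi_2-1$. This limit grows like $e^{y^2/12}$, so its integral against $p$ is infinite because $\nu<2$. By monotone convergence, we can fix $\alpha\in(0,1/2)$ with

$$\mu=\int p\log\rho_\alpha\in(0,\infty).$$

Set $d=\lceil4\log n/\mu\rceil$, take $t$ from Lemma C.1, and write $y=(y',z)\in\mathbb R^d\times(\mathbb R^n)^N$. The mixture has the following components, all with independent coordinates.

- The main component has weight $1-1/n$. Its first $d$ coordinates have density $q_\nu$, and the others vanish.
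- For each $J\subset\{1,\dots,d\}$ and $i\le N$, there is a Gaussian component of weight $\alpha^{|J|}(1-\alpha)^{d-|J|}/(nN)$. Its variances are $2$ on $J$, $1$ on the rest of the first $d$ coordinates, $t$ on block $i$, and $0$ elsewhere.

Since $\psi(2)<1$, all weights are at least $e^{-n}\ge e^{-L}$ for large $n$. The zero estimator shows that

$$M\le\mathbb E|X|^2\le2d+2\le C\log n.$$

Let $r(y')=\prod_{j\le d}\rho_\alpha(y_j')$. The matched GMM has noisy density

$$g(y)=\phi_2^{\otimes d}(y')\,\phi(z)\,\frac{n-1+r(y')\Lambda_t(z)}{n}.$$

By (F2), the last $nN$ coordinates of $\delta_{\rm GMM}$ equal

$$\frac{\nabla\Lambda_t(z)}{(n-1)/r(y')+\Lambda_t(z)}.$$

Under the main component, the corresponding coordinates of $X$ are zero, and $z$ is standard Gaussian and independent of $y'$. By the law of large numbers, $r(y')\ge e^{\mu d/2}\ge n^2$ with probability tending to one. Lemma C.1 then gives $R(\delta_{\rm GMM})\ge c\sqrt{n\log n}$. Dividing by $M$ yields $\Gamma\ge c\sqrt{n/\log n}$. ∎

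## References

1. P. Chatterjee and P. Milanfar, *Is denoising dead?*, IEEE Trans. Image Process., 2010.
2. T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed., Wiley, 2006.
3. C.-A. Deledalle, S. Parameswaran and T. Q. Nguyen, *Image denoising with generalized Gaussian mixture model patch priors*, SIAM J. Imaging Sci., 2018; arXiv:1802.01458.
4. B. Derrida, *Random-energy model: an exactly solvable model of disordered systems*, Phys. Rev. B, 1981.
5. M. Fauß, A. Dytso, A. M. Zoubir and H. V. Poor, *Tight MMSE bounds for the AGN channel under KL divergence constraints on the input distribution*, arXiv:1804.10151.
6. M. Fauß, A. Dytso and H. V. Poor, *MMSE bounds under Kullback–Leibler divergence constraints on the joint input-output distribution*, arXiv:2006.03722.
7. J. T. Flåm, S. Chatterjee, K. Kansanen and T. Ekman, *Minimum mean square error estimation under Gaussian mixture statistics*, arXiv:1108.3410.
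8. W. Jiang and C.-H. Zhang, *General maximum likelihood empirical Bayes estimation of normal means*, Ann. Statist., 2009.
9. B. Laurent and P. Massart, *Adaptive estimation of a quadratic functional by model selection*, Ann. Statist., 2000.
10. A. Levin and B. Nadler, *Natural image denoising: optimality and inherent bounds*, CVPR, 2011.
11. G. Leung and A. R. Barron, *Information theory and mixing least-squares regressions*, IEEE Trans. Inform. Theory, 2006.
12. A. Maurer, *A bound on the deviation probability for sums of non-negative random variables*, J. Inequal. Pure Appl. Math., 2003.
13. J. Niles-Weed and I. Zadik, *The all-or-nothing phenomenon in sparse tensor PCA*, NeurIPS, 2020.
14. G. Reeves, J. Xu and I. Zadik, *The all-or-nothing phenomenon in sparse linear regression*, COLT, 2019.
15. M. Rudelson and R. Vershynin, *Hanson–Wright inequality and sub-gaussian concentration*, Electron. Commun. Probab., 2013.
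16. M. Rudelson and R. Vershynin, *Small ball probabilities for linear images of high-dimensional distributions*, Int. Math. Res. Not., 2015.
17. S. Saha and A. Guntuboyina, *On the nonparametric maximum likelihood estimator for Gaussian location mixture densities with application to Gaussian denoising*, Ann. Statist., 2020.
18. A. M. Teodoro, M. S. C. Almeida and M. A. T. Figueiredo, *Single-frame image denoising and inpainting using Gaussian mixtures*, ICPRAM, 2015.
19. S. Verdú, *Mismatched estimation and relative entropy*, IEEE Trans. Inform. Theory, 2010.
20. M. West, *On scale mixtures of normal distributions*, Biometrika, 1987.
21. G. Yu, G. Sapiro and S. Mallat, *Solving inverse problems with piecewise linear estimators: from Gaussian mixture models to structured sparsity*, IEEE Trans. Image Process., 2012.
22. D. Zoran and Y. Weiss, *From learning models of natural image patches to whole image restoration*, ICCV, 2011.
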